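# A Fair and Efficient Economy: An Incentive Characterization of Egalitarian Pay

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a free economy, agents choose inputs from finite sets, may stay inactive, and care only about their pay. Shapley pay guarantees a pure-strategy Nash equilibrium, but every equilibrium may be Pareto-dominated. We ask which fair schemes guarantee a Pareto-efficient equilibrium, among schemes that depend only on what each group produces with its chosen inputs. When inputs are productive and complementary, exactly one scheme distributes the whole output, treats equals equally, pays dummies their own product, and always has a Pareto-efficient equilibrium. It is the egalitarian solution of Dutta and Ray. We impose no additivity, continuity, monotonicity or consistency on the scheme. Over all technologies, the four requirements are incompatible. If equal treatment is required only between complements, the equal split-off scheme meets them, and it has a Pareto-efficient strong equilibrium in every economy. Any scheme that meets them agrees with it on all productive games whose subgames have no ties, a generic condition. The existence result survives a tax-financed minimum income at every tax rate.

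**Keywords:** Market justice; Egalitarianism; Dutta–Ray solution; Pure strategy Nash equilibrium; Strong equilibrium; Efficiency.

> "We can't have our cake of market efficiency and share it equally."
> Okun (1975)

## 1 Introduction

A rule for sharing output also determines which inputs people supply. Demeze-Jouatsa, Pongou and Tondji (2021), henceforth DPT, study this feedback in a *free economy*, where agents choose inputs non-cooperatively and a pay scheme divides the output. Their principles of justice lead to the Shapley value, under which a pure-strategy equilibrium always exists.

DPT also ask when fairness leads to an efficient equilibrium. They obtain efficiency in three situations: when each agent has an action that maximizes output whatever the others do (the property used in the proof of their Theorem 2), when the tax rate exceeds a threshold that depends on the technology, and when the reference point is moved to an optimum. Each answer either restricts the technology or tailors the institution to it. Two questions remain:

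- **A:** Can a single fair pay scheme guarantee a Pareto-efficient equilibrium, whatever the technology?
- **B:** If so, which schemes do?

We use three principles, all satisfied by Shapley pay:

1. **Local efficiency:** The output is paid out in full.
2. **Equal treatment:** Agents who contribute equally to every group are paid equally.
3. **Dummy:** An agent who adds the same amount to every group is paid that amount.

Together with additivity, they characterize the Shapley value (Shapley, 1953). Our main result replaces additivity by the guarantee of a Pareto-efficient equilibrium. For economies with productive and complementary inputs, there is again exactly one solution, the egalitarian solution of Dutta and Ray (1989) (Theorem 2). That solution was designed to be as equal as participation constraints allow. None of our requirements asks that inequality between unequal agents be reduced, so its egalitarianism is here a consequence of incentives.

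For arbitrary technologies, the three principles cannot all be kept, because two identical substitutes may have to be paid differently (Proposition 2). It is enough to require equal treatment only between complements. The *split-off scheme*, which extends the Dutta–Ray solution, then satisfies the principles. In every economy it has a Pareto-efficient equilibrium from which no coalition can profitably deviate (Theorem 1). Any other scheme with these properties agrees with it on productive games, except possibly where a subgame has a tie (Theorem 3).

Finally, we consider inclusion. A tax that tops up the lowest split-off incomes preserves the existence of an efficient equilibrium at every tax rate (Theorem 4). The tax scheme of DPT offers this guarantee only at a rate of 100 percent, already with two agents.

Section 2 presents the model. Section 3 proves existence and Section 4 proves uniqueness. Section 5 adds taxation, and Section 6 gives an application. Section 7 discusses earlier work, and Section 8 concludes. An appendix proves the elementary properties of the split-off scheme.

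## 2 A free economy: definitions and pay schemes

### 2.1 A free economy

Fix a set of agents $N=\{1,\dots,n\}$, with $n\ge2$. An *economy* consists of finite action sets $X_j$, an inaction $o_j\in X_j$ for each agent, and a technology $f:X=\times_jX_j\to\mathbb R$ with $f(o)=0$.

A *game* on $M\subseteq N$ is a function $v:2^M\to\mathbb R$ with $v(\emptyset)=0$. For a profile $x$, let $x^S$ be the profile in which the members of $S$ act as in $x$ and all others are inactive. The profile $x$ generates the game
$$v_x(S)=f(x^S).$$
A *pay scheme* $\phi$ assigns a vector $\phi(v)\in\mathbb R^N$ to each game on $N$, and agent $j$'s payoff at $x$ is $\phi_j(v_x)$. Pay thus depends only on what groups produce with the inputs actually chosen. The Shapley and egalitarian Shapley schemes of DPT have this form.

**Definition 1.** An *equilibrium* is a pure-strategy Nash equilibrium. It is *strong* if no coalition can change its actions so that all its members strictly gain (Aumann, 1959). A profile is *Pareto-efficient* if no profile pays every agent at least as much and some agent more.

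We write $S+i$ and $S-i$ for adding and removing an agent, and $q(S)=\sum_{j\in S}q_j$ for a vector $q$. The restriction of $v$ to subsets of $S$ is $v|_S$, and $v_{-K}$ is the restriction that removes $K$. For games on disjoint sets $M$ and $M'$, the *direct sum* is $(v\oplus w)(S)=v(S\cap M)+w(S\cap M')$.

### 2.2 Principles of justice

**Definition 2.** Let $v$ be a game.

- Agent $i$ is a *dummy* if $v(S+i)=v(S)+v(i)$ whenever $i\notin S$. A dummy with $v(i)=0$ is *null*.
- Agents $i$ and $j$ are *equals* if $v(S+i)=v(S+j)$ whenever $i,j\notin S$.
- They are *complements* if $v(S+i+j)-v(S+j)\ge v(S+i)-v(S)$ whenever $i,j\notin S$.
- The game is *convex* if any two agents are complements.
- The game is *productive* if $v(S+i)>v(S)$ whenever $i\notin S$ and $i$ is not null.

Let $\mathcal C$ be the class of productive convex games on $N$. An economy is *complementary* if $v_x\in\mathcal C$ for every profile $x$. The principles are as follows.

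**Local Efficiency.** $\sum_j\phi_j(v)=v(N)$.

**Dummy.** If $i$ is a dummy, then $\phi_i(v)=v(i)$.

**Equal Treatment.** If $i$ and $j$ are equals, then $\phi_i(v)=\phi_j(v)$.

**Equal Treatment of Complements.** If $i$ and $j$ are both equals and complements, then $\phi_i(v)=\phi_j(v)$.

The last two coincide on convex games. An inactive agent is null, so under Dummy every agent can secure a payoff of zero.

### 2.3 The split-off scheme

Let $v$ be a game on $M$ and let $B\subsetneq M$. A *best extension* of $B$ is a set $T\supsetneq B$ that maximizes the average added product
$$\frac{v(T)-v(B)}{|T\setminus B|}.$$
We break ties by the rank $r(T)=\sum_{j\in T}2^j$, which is injective and increases with inclusion.

**Definition 3.** Set $B_0=\emptyset$. At stage $l$, let $B_l$ be the best extension of $B_{l-1}$ of highest rank, and let $\lambda_l$ be its average added product. Stop when $B_m=M$. The *split-off scheme* pays
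$$E_i(v)=\lambda_l\qquad\text{for } i\in B_l\setminus B_{l-1}.$$
The game is *tie-free* if, at every stage, $B_l$ contains all best extensions of $B_{l-1}$. It is *regular* if all its restrictions, including itself, are tie-free.

On convex games this is the algorithm of Dutta and Ray (1989), so $E$ is the *Dutta–Ray solution* there. In general, $E$ selects from the equal split-off set of Branzei, Dimitrov and Tijs (2006).

**Proposition 1.** *Let $v$ be a game and $e=E(v)$.*

*(a) We have $\lambda_1>\dots>\lambda_m$. The scheme $E$ satisfies Local Efficiency, Dummy and Equal Treatment of Complements. In a productive game, it pays every non-null agent a positive amount.*

*(b) Convex games are regular. Given $X$ and $o$, all games $v_x$ are regular unless $f$ lies in one of finitely many hyperplanes. On tie-free games, $E$ does not depend on how agents are numbered.*

*(c) If $v$ and $w$ are tie-free, so is $v\oplus w$, and $E(v\oplus w)=(E(v),E(w))$.*

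*(d) Let $v$ be tie-free and $i\neq k$. If $e_k>e_i$, then $E_k(v_{-i})=e_k$. If $e_k=e_i$, then $E_k(v_{-i})\le e_k$. If $e_k<e_i$, then $E_k(v_{-i})<e_i$.*

*(e) If $v$ is convex, then $e(T)\ge v(T)$ for all $T$, and $v(i)\le E_i(v|_S)\le e_i$ whenever $i\in S$.*

*(f) If $q(T)\ge v(T)$ for all $T$, with equality for every set of the form $\{j:q_j\ge\theta\}$, then $e=q$.*

*Proof.* See the Appendix. ∎

**Example 1.** Each of two agents can be inactive or choose one of two inputs, $a$ and $b$. Used alone, $a$ produces $1$ and $b$ produces $5$. For a parameter $\alpha\in(0,1]$, let
$$f(a,a)=12+2\alpha,\qquad f(a,b)=f(b,a)=12,\qquad f(b,b)=12-2\alpha .$$
This economy is complementary. For $\alpha=1$, the payoffs are:

| | $(a,a)$ | $(a,b)$ | $(b,a)$ | $(b,b)$ |
|---|---|---|---|---|
| Shapley | $(7,7)$ | $(4,8)$ | $(8,4)$ | $(5,5)$ |
| Split-off | $(7,7)$ | $(6,6)$ | $(6,6)$ | $(5,5)$ |

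Shapley pay creates a prisoner's dilemma, whose only equilibrium is $(b,b)$. Under the split-off scheme, the only equilibrium is $(a,a)$.

## 3 Existence of an efficient equilibrium

Our first result answers Question A.

**Theorem 1.** *Under the split-off scheme, every economy has a Pareto-efficient strong equilibrium. Moreover, every sequence of deviations by coalitions whose members all strictly gain is finite.*

The proof uses the *record* of a profile $x$,
$$\sigma(x)=\big(\lambda_1,r(B_1),\dots,\lambda_m,r(B_m)\big),$$
computed in $v_x$. We order records lexicographically. No record is a proper initial segment of another, and two profiles have the same record exactly when they have the same payoffs.

**Lemma 1.** *We have $\sigma(y)>\sigma(x)$ if either (i) $y$ agrees with $x$ outside a nonempty coalition $C$ whose members all strictly gain, or (ii) $y$ Pareto-dominates $x$.*

*Proof.* The payoffs differ, so there is a first stage $l$ at which the records differ. Let $B$ be the common set $B_{l-1}$. Its members have the same pay at $x$ and $y$. Superscripts will indicate the profile.

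(i) Suppose $\sigma(y)<\sigma(x)$. At $y$, agents outside $B$ earn at most $\lambda^y_l\le\lambda^x_l$. Hence no member of $B^x_l$ gains, and $C\cap B^x_l=\emptyset$. The games $v_x$ and $v_y$ therefore agree on subsets of $B^x_l$. In $v_y$, the set $B^x_l$ is then an extension of $B$ with average $\lambda^x_l$. Definition 3 gives $(\lambda^y_l,r(B^y_l))\ge(\lambda^x_l,r(B^x_l))$ lexicographically, a contradiction.

(ii) The number $\lambda_l$ is the highest pay outside $B$, so $\lambda^y_l\ge\lambda^x_l$. If equality holds, then $B^y_l\supsetneq B^x_l$, and the rank is higher at $y$. ∎

*Proof of Theorem 1.* There are finitely many records, so part (i) of the lemma gives the second assertion. A profile with the highest record is a strong equilibrium by (i), and is Pareto-efficient by (ii). ∎

## 4 Uniqueness of the fair and efficient pay scheme

We turn to Question B. We show that a scheme that departs from $E$ at one game of the relevant class fails in some economy. Agent $j$ is *overpaid* in $v$ if $\phi_j(v)>E_j(v)$, and *underpaid* if $\phi_j(v)<E_j(v)$. Under Local Efficiency, both kinds of agent exist whenever $\phi(v)\ne E(v)$.

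Our test economies have two building blocks. The *basic economy* of a productive game $v$ gives each non-null agent $j$ one action $x_j$ besides $o_j$, sets $x_j=o_j$ for null agents, and has $f(x^S)=v(S)$. A *solo action worth $d$* adds $d$ to whatever would be produced if its user were inactive. Its user is a dummy and is paid $d$.

### 4.1 Complementary economies

**Theorem 2.** *Let $\phi$ satisfy Local Efficiency, Equal Treatment and Dummy on $\mathcal C$. Every complementary economy has a Pareto-efficient equilibrium under $\phi$ if and only if $\phi$ is the Dutta–Ray solution on $\mathcal C$.*

Sufficiency follows from Theorem 1. For necessity, assume that $\phi$ provides the guarantee. We use induction on the number of agents who are not dummies. If there are none, Dummy gives $\phi(v)=E(v)$.

For the inductive step, fix a nonempty set $W\subseteq N$, and assume that $\phi=E$ on the games of $\mathcal C$ with fewer than $|W|$ non-dummies. Let $\mathcal C_W$ consist of the games of $\mathcal C$ in which all agents outside $W$ are dummies. If $v\in\mathcal C_W$ and $\phi(v)\ne E(v)$, then no member of $W$ is a dummy, and all overpaid and underpaid agents belong to $W$.

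Every profile of the economies built in this subsection generates a game in $\mathcal C_W$. Each agent $j\notin W$ therefore plays $x_j$ in every equilibrium, and we consider only profiles where this is so. Call such a profile *broken* if some member of $W$ is inactive or plays a solo action. By induction, pay at a broken profile is given by $E$.

**Lemma 2.** *If $k$ is overpaid in $v\in\mathcal C_W$, then $\phi_i(v)\ge E_i(v_{-k})$ for all $i\in W-k$. In particular, no agent $i$ with $E_i(v)>E_k(v)$ is underpaid.*

*Proof.* Suppose the inequality fails for $i$. Choose positive numbers $d_k$ and $d_i$ with
$$E_k(v)<d_k<\phi_k(v),\qquad \phi_i(v)<d_i<E_i(v_{-k}).$$
In the basic economy of $v$, give $k$ and $i$ solo actions worth $d_k$ and $d_i$.

Consider an equilibrium. It is not $x$, because $i$ would go solo. So it is broken. Agent $k$ must be playing solo, since otherwise she earns at most $E_k(v)<d_k$ by Proposition 1(c) and (e). All deviations by other agents then lead to broken profiles. Each $j\in W\setminus\{i,k\}$ plays $x_j$, which pays a positive amount. Agent $i$ then plays $x_i$, which pays $E_i(v_{-k})>d_i$. But now $k$ gains by switching to $x_k$. The economy has no equilibrium, a contradiction.

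The last assertion follows from Proposition 1(d). ∎

*Proof of Theorem 2.* Suppose that some game of $\mathcal C_W$ has an overpaid agent. Choose such a game $v$ and such an agent $k$ so that, with $e=E(v)$, the set
$$B=\{j\in W:e_j>e_k\}$$
has as few members as possible. Put $R=W\setminus B$, $\lambda=e_k$ and $\mu=\min_{j\in B}e_j$, with $\mu=\infty$ if $B$ is empty. By Proposition 1(c), $e$ agrees with $E(v|_W)$ on $W$. Hence
$$e(B)=v(B),\qquad v(W)=e(W)\le v(B)+\lambda|R|. \tag{1}$$

**Step 1. A family of games that interpolates toward symmetry.** Fix $\delta$ with $0<\delta<\min_{j\in W}v(j)$. For a nonempty set $K\subseteq R$ and a number $t\in(\lambda,\mu)$, define
$$z_{K,t}(T)=v(T\setminus K)+\delta|T\cap K|+\gamma\cdot\mathbf 1[W\subseteq T],$$
where $\gamma$ is chosen so that $z_{K,t}(W)=v(B)+t|R|$.

Convexity gives $v(T\setminus K)+\delta|T\cap K|\le v(T)$ for all $T$. By (1), $\gamma>0$, so $z_{K,t}\in\mathcal C_W$. The members of $K$ are equals in this game. We claim that
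$$E_j(z_{K,t})=t\ \text{ for } j\in R,\qquad E_j(z_{K,t})=e_j\ \text{ for } j\notin R. \tag{2}$$
Let $q$ be the vector on the right. For $T\subsetneq W$, we have $q(T)\ge e(T)\ge v(T)\ge z_{K,t}(T)$. Equality holds throughout when $T=\{j\in W:e_j\ge\theta\}$ with $\theta>\lambda$. Also $q(W)=z_{K,t}(W)$. Proposition 1(f) gives (2) on $W$, and Proposition 1(c) accounts for the dummies outside $W$.

**Step 2. In $v$ and in every $z_{K,t}$, the scheme $\phi$ pays $e_j$ to each $j\in B$.** In these games no member of $B$ is overpaid, by the minimality of $|B|$. If $\phi$ differs from $E$, some member of $R$ is therefore overpaid. Lemma 2 then shows that no member of $B$ is underpaid.

**Step 3. A last game on which $\phi$ errs.** We choose a game $w$, a set $K$, a number $t$ and an agent $j\in R\setminus K$. Write $p=\phi(w)$.

If $\phi=E$ on all the games $z_{K,t}$, take $w=v$, $K=\emptyset$, $t=\lambda$ and $j=k$. Then $p_j>t$, and $p(R)\le t|R|$ by (1) and Step 2.

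Otherwise, take $w=z_{K,t}$ with $\phi(w)\ne E(w)$ and $|K|$ as large as possible. By Step 2, $p(R)=t|R|$. If all members of $R\setminus K$ were paid $t$, Equal Treatment would give $t$ to the members of $K$ as well, and $\phi(w)$ would equal $E(w)$. So we can choose $j\in R\setminus K$ with $p_j\ne t$.

In both situations, $\phi=E$ on $z_{K+j,s}$ for every $s\in(\lambda,\mu)$. This game agrees with $w$ on the sets that exclude $j$. Given $s$, we can therefore add to the basic economy of $w$ an action $y_j$ such that the profile $y=(y_j,x_{-j})$ generates $z_{K+j,s}$. By (2), $y$ pays $s$ to each member of $R$ and $e_h$ to each other agent $h$.

We will also add solo actions. At a broken profile the term in $\gamma$ vanishes, and the game is a direct sum of a restriction of $v$ and one-agent games. Since $\delta<v(h)\le e_h$ for $h\in W$, Proposition 1(c) and (e) give:
$$\text{at a broken profile, each } h\in W \text{ who is not playing solo earns at most } e_h. \tag{3}$$

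**Step 4. The case $p_j>t$.** Choose $t<d<s<\min\{p_j,\mu\}$, and give every member of $R$ a solo action worth $d$.

The profile $y$ is not an equilibrium, because $j$ prefers $x_j$. Neither is $x$, because some member of $R$ earns at most $t$ there and would go solo. So every equilibrium is broken. By (3), all members of $R$ play solo in it and earn $d$, while each $h\in B$ earns at most $e_h$. Every equilibrium is thus Pareto-dominated by $y$, a contradiction.

**Step 5. The case $p_j<t$.** Here $p(R)=t|R|$, so $p_h>t$ for some $h\in R-j$. Choose $t<s<d<\min\{p_h,\mu\}$, and give only $h$ a solo action, worth $d$.

At $x$, agent $j$ prefers $y_j$. At $y$, agent $h$ prefers to go solo. So an equilibrium is broken, and by (3) agent $h$ plays solo in it. All other members of $W$ are then active, since activity pays a positive amount. Agent $j$ plays $x_j$, which pays at least $v(j)$, rather than $y_j$, which pays $\delta$. But then $h$ gains by switching to $x_h$. There is no equilibrium, a contradiction.

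Hence $\phi=E$ on $\mathcal C_W$, which completes the induction. ∎

Each requirement in Theorem 2 is needed:

- The Shapley value lacks only the efficiency guarantee (Example 1).
- Equal division violates only Dummy. Any profile that maximizes output is an efficient equilibrium.
- Paying marginal contributions in the order $1,\dots,n$ violates only Equal Treatment. Maximizing payoffs lexicographically in that order gives an efficient equilibrium.
- The scheme $\phi_i(v)=v(i)$ violates only Local Efficiency.

If $\phi$ is also defined and continuous on all nonnegative convex games, it equals $E$ on all of them. To see this, add $\varepsilon|S|$ to each $v(S)$. This raises each $E_i$ by $\varepsilon$ and gives a game in $\mathcal C$.

### 4.2 Arbitrary technologies

Once inputs can be substitutes, full equal treatment is too demanding.

**Proposition 2.** *No scheme satisfying Local Efficiency, Equal Treatment and Dummy has a Pareto-efficient equilibrium in every economy.*

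*Proof.* Let agents 1 and 2 have inputs $a$ and $b$, which produce $1$ and $6$ when used alone. All other agents can only be inactive. Let $f(a,a)=10$, $f(a,b)=f(b,a)=7$ and $f(b,b)=8$. The principles force the payoffs $(5,5)$, $(1,6)$, $(6,1)$ and $(4,4)$. Action $b$ is strictly dominant, and $(a,a)$ Pareto-dominates $(b,b)$. ∎

At $(b,b)$, the split-off scheme pays $6$ to one agent and $2$ to the other. By Proposition 1(b), it needs the agents' numbers only for an exceptional set of technologies. By Proposition 1(a) and Theorem 1, it satisfies the hypotheses of the next result.

**Theorem 3.** *Let $\phi$ satisfy Local Efficiency, Dummy and Equal Treatment of Complements. If every economy has a Pareto-efficient equilibrium under $\phi$, then $\phi(v)=E(v)$ for every productive regular game $v$.*

The proof is an induction on how much the agents interact. The *components* of a game form the finest partition of the agents over which the game is a direct sum. This partition exists because the common refinement of two such partitions is another one. The one-agent components are the dummies. Let $\kappa(v)$ be the following triple, ordered lexicographically:

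1. the number of pairs of agents who lie in a common component;
2. the number of two-agent components on which $v$ is not convex;
3. the number of two-agent components $\{i,j\}$ with $v(i)\ne v(j)$.

Making a dummy null leaves $\kappa$ unchanged. Replacing a non-dummy by a dummy lowers its first coordinate.

Productive regular games are closed under restrictions and direct sums. Consider a productive two-agent game with individual worths $a\ge b>0$ and joint worth $c$. It is regular exactly when $a>b$ or $c\ge a+b$. In that case, $E$ pays $\max\{a,c/2\}$ to the first agent and the remainder to the second.

*Proof of Theorem 3.* Let $v$ be a productive regular game with $\phi(v)\ne E(v)$ and $\kappa(v)$ minimal. Put $p=\phi(v)$ and $e=E(v)$, and let $k$ be any overpaid agent. Overpaid and underpaid agents are not dummies. Fix $d\in(e_k,p_k)$ smaller than every $e_j$ that exceeds $e_k$.

Call an underpaid agent $i$ *exceptional* if $\{i,k\}$ is a convex component and $p_i\ge v(i)$. Let $I$ be the set of underpaid agents who are not exceptional.

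**Step 1.** For each $i\in I$, we construct a productive regular game $g_i$ on $\{i,k\}$, with $g_i(k)=d$ and $g_i(i)=d_i>\max\{p_i,0\}$, such that
$$E_k(g_i)>E_k(v_{-i}),\qquad E_i(g_i)<E_i(v_{-k}),\qquad \kappa(v_{-\{i,k\}}\oplus g_i)<\kappa(v). \tag{4}$$
If $\{i,k\}$ is not a component, the last inequality is automatic. Indeed, at least two of the pairs counted in $\kappa(v)$ meet $\{i,k\}$, and at most one does in the new game.

*Case (i): $\{i,k\}$ is a component, $p_i<v(i)$ and $e_k\ge v(k)$.* Take $d_i<v(i)$ and $g_i(\{i,k\})=d_i+d$. Both agents become dummies. Since $E_k(v_{-i})=v(k)$ and $E_i(v_{-k})=v(i)$, (4) holds.

This case covers every convex component $\{i,k\}$, because $i$ is not exceptional. It also covers a non-convex component with $e_i\le e_k$, where the two-agent formula gives $e_k=v(k)$ and $e_i<v(i)$.

*Case (ii): Case (i) does not apply, and $e_i>e_k$.* By Proposition 1(d), $E_i(v_{-k})=e_i$ and $E_k(v_{-i})<e_i$. Take $d_i<e_i$, and set $g_i(\{i,k\})=2t$, where
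$$\max\{d,\ d_i,\ E_k(v_{-i})\}<t<e_i .$$
Then $g_i$ is convex and $E(g_i)=(t,t)$. If $\{i,k\}$ was a component, it was not convex, so $\kappa$ falls. Thus (4) holds.

*Case (iii): Case (i) does not apply, and $e_i\le e_k$.* Then $\{i,k\}$ is not a component. Take $d_i<e_i$, so that $d_i<d$. Set $g_i(\{i,k\})=d+\eta$, where $0<\eta<\min\{d_i,E_i(v_{-k})\}$. Then $E_k(g_i)=d$ and $E_i(g_i)=\eta$. By Proposition 1(d), $E_k(v_{-i})\le e_k<d$, so (4) holds.

**Step 2. The set $I$ is empty.** Suppose not. In the basic economy of $v$, give each $j\in I+k$ an extra action $y_j$. If two or more members of $I$ use their extra actions, output is $-1$. Otherwise, let $S$ be the set of agents $j$ playing $x_j$, and let $Y$ be the set using extra actions. Output is then $v(S)+g_i(Y)$ for any $i\in I$ with $Y\subseteq\{i,k\}$. The choice of $i$ does not matter, since all the $g_i$ agree on $\{k\}$.

Consider an equilibrium. Every agent can secure zero, so output is nonnegative, and at most one member of $I$ uses an extra action. Each dummy $j$ of $v$ then plays $x_j$. Every profile with these two properties, other than $x$, generates a productive regular game with smaller $\kappa$ than $v$. Pay at such a profile is given by $E$.

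We claim that all non-dummies of $v$ are active in the equilibrium. Suppose that $j$ is not. Switching to $x_j$ pays her a positive amount if the resulting profile differs from $x$. If the resulting profile is $x$ and $j\notin I$, it pays $p_j$. This is positive, because either $p_j\ge e_j$ or $j$ is exceptional. If the resulting profile is $x$ and $j\in I$, she can instead play $y_j$ and earn $d_j>0$. This proves the claim.

The equilibrium is therefore described by its set $Y$, which is $\emptyset$, $\{i\}$, $\{i,k\}$ or $\{k\}$ for some $i\in I$. But
$$\emptyset\ \to\ \{i\}\ \to\ \{i,k\}\ \to\ \{k\}\ \to\ \emptyset$$
is a cycle of profitable deviations. The first is profitable because $d_i>p_i$, the next two by (4), and the last because $p_k>d$. There is no equilibrium, a contradiction.

**Step 3. A prisoner's dilemma.** By Step 2, there is a single underpaid agent $i$, the set $\{i,k\}$ is a convex component, and $p_i\ge v(i)$. Since $k$ was an arbitrary overpaid agent, she is the only one. So $p_j=e_j$ for all $j\notin\{i,k\}$.

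Because $e_i>v(i)$, the two-agent formula gives $e_k\ge e_i$. Hence
$$p_k>e_k\ge e_i>p_i\ge v(i),\qquad e_k\ge v(k).$$
Equal Treatment of Complements now implies $v(i)\ne v(k)$.

Choose $e_k<t<s<p_k$. In the basic economy of $v$, give $i$ an action $y_i$ that alone produces $v(k)$, and give $k$ an action $y_k$ that alone produces $v(i)$. The output of the pair is added to that of the other agents. When both members are active, it is given by the middle column below.

| Actions | Output of the pair | Pay of $(i,k)$ |
|---|---|---|
| $(x_i,y_k)$ | $2s$ | $(s,s)$ |
| $(x_i,x_k)$ | $v(\{i,k\})$ | $(p_i,p_k)$ |
| $(y_i,x_k)$ | $2t$ | $(t,t)$ |
| $(y_i,y_k)$ | $v(i)+v(k)$ | $(v(k),v(i))$ |

Let every other agent $j$ play $x_j$. In the first and third rows, $\{i,k\}$ is a convex component of equals. In the fourth, both agents are dummies. These three games are productive and regular, with smaller $\kappa$ than $v$. This justifies the last column, and shows that each other agent $j$ earns $e_j$ in all four rows.

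As in Step 2, all agents who are non-null in $v$ are active in equilibrium. In the first and fourth rows, $k$ prefers $x_k$. In the second, $i$ prefers $y_i$. The only possible equilibrium is the third row, and the first row Pareto-dominates it. This contradiction completes the proof. ∎

Theorem 3 makes no claim about games that are not productive or not regular. Some freedom remains there, since renumbering the agents changes $E$ at ties without affecting Theorem 1.

## 5 An efficient economy with social justice and inclusion

To support agents who cannot produce, DPT tax Shapley pay at a rate $1-\alpha$ and return the proceeds in equal shares. In Example 1, with the same $\alpha$, this pays $6+\alpha$ each at $(a,a)$, $6-\alpha$ each at $(b,b)$, and $(6+2\alpha,6-2\alpha)$ at $(b,a)$. Action $b$ remains strictly dominant. So every tax rate below 100 percent fails in some two-agent complementary economy.

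We use the tax differently. For $\alpha\in[0,1]$, let $v^\alpha(S)=\alpha v(S)$ for $S\ne N$ and $v^\alpha(N)=v(N)$. Define $E^\alpha(v)=E(v^\alpha)$. This scheme satisfies Local Efficiency.

**Theorem 4.** *For every $\alpha\in[0,1]$, every economy has a Pareto-efficient strong equilibrium under $E^\alpha$. If $v$ is nondecreasing with respect to inclusion, there is a minimum income $\tau\ge(1-\alpha)v(N)/n$ such that*
$$E^\alpha_i(v)=\max\{\alpha E_i(v),\ \tau\}\qquad\text{for all } i\in N .$$

*Proof.* The proof of Theorem 1 uses only that the worth of a group depends on its own members' actions. This remains true of $v^\alpha_x$, which gives the first assertion.

Let $v$ be nondecreasing. If $\alpha=0$, then $E^\alpha(v)$ is equal division and the formula holds. If $\alpha>0$, then $v^\alpha$ is $\alpha v$ with the worth of $N$ weakly raised. The procedure chooses the same sets in these two games until it reaches a set $B$ of which $N$ is a best extension in $v^\alpha$. The remaining agents then receive
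$$\tau=\frac{v(N)-\alpha v(B)}{|N\setminus B|}\ \ge\ \frac{(1-\alpha)v(N)}{n}.$$
This is at least the average of every extension of $B$ in $\alpha v$, so $\tau\ge\alpha E_i(v)$ for $i\notin B$. Each $i\in B$ receives $\alpha E_i(v)$, which exceeds $\tau$ by Proposition 1(a). ∎

Under $E^\alpha$, the tax revenue raises the lowest incomes to a common floor. The floor is at least the equal share that DPT's scheme distributes from the same output at the same tax rate.

## 6 An application: teamwork with costly effort

A firm has gross output $F(x)$, and worker $i$ bears an observable cost $c_i(x_i)$, with $F(o)=0$ and $c_i(o_i)=0$. Let $f(x)=F(x)-\sum_ic_i(x_i)$, and pay worker $i$ the amount $c_i(x_i)+E_i(v_x)$. These payments add up to $F(x)$, and net payoffs are $E(v_x)$. By Theorem 1, some effort profile is Pareto-efficient and immune to deviations by any group of workers, whatever $F$ and the costs are.

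Pareto efficiency here, as in DPT, compares profiles under the given scheme. It is weaker than maximizing net output, and our principles cannot guarantee the latter. Suppose two workers produce $1$ each alone and $10$ together, and the first also has a solo action worth $6$. This economy is complementary, and its only equilibrium under $E$ produces $7$. A profile that maximizes output is Pareto-efficient, so Theorem 2 leaves no other candidate. No scheme satisfying its three principles has an output-maximizing equilibrium in every complementary economy.

## 7 Contributions to the closely related literature

The model and the efficiency question come from DPT. That Shapley pay yields a potential game goes back to Ui (2000). Chen, Roughgarden and Valiant (2010) and Gopalakrishnan, Marden and Wierman (2014) prove converses when payoffs add up across resources: the budget-balanced rules that guarantee an equilibrium are generalized weighted Shapley values. We share their method of testing a rule on specially built games. We assume no additivity across resources and ask for an efficient equilibrium, which excludes the Shapley value. Holmström (1982) and Juarez, Nitta and Vargas (2020) study the stronger goal of maximizing total surplus.

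The scheme $E$ is not new. It is due to Dutta and Ray (1989) for convex games and, apart from the tie-breaking rule, to Branzei, Dimitrov and Tijs (2006) in general. Proposition 1 collects elementary facts about it, and part (e) is due to Dutta and Ray (1989) and Dutta (1990). The characterizations of Dutta (1990), Klijn et al. (2000) and Dietzenbacher and Yanovskaya (2021) combine consistency across reduced games with an egalitarian premise, such as constrained egalitarianism for two agents or a bound on the highest payoff. Theorems 2 and 3 use neither. To our knowledge, they are the first characterizations of these solutions by the existence of a Pareto-efficient Nash equilibrium.

The lexicographic method behind Theorem 1 is also known. Farrell and Scotchmer (1988) obtain stable partnerships by repeatedly selecting the group with the highest average. Harks, Klimm and Möhring (2009) derive Pareto-efficient strong equilibria from a lexicographical improvement property, and Harks et al. (2013) use this method for max-min fair routing. Theorem 1 adapts it to arbitrary technologies. Our main contribution is the converse, which ranges over all schemes satisfying the principles and requires only one efficient Nash equilibrium per economy. Its nearest relatives in spirit are the incentive characterizations of serial cost sharing by Moulin and Shenker (1992) and of stable sharing rules in coalition formation by Pycia (2012), both in different models.

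## 8 Conclusion

With productive and complementary inputs, three standard principles of justice are compatible with the guarantee of a Pareto-efficient equilibrium, and only the Dutta–Ray solution achieves it. With arbitrary technologies, the guarantee can still be met if equal treatment is limited to complements. It then forces split-off pay on every productive regular game. A minimum income can be added at any tax rate without losing the guarantee.

Our results concern the existence of an efficient equilibrium, and other equilibria may be inefficient. We have not classified the admissible ways of resolving ties, or the schemes that remain when equal treatment is dropped.

## References

Aumann, R. J. (1959). Acceptable points in general cooperative $n$-person games. In *Contributions to the Theory of Games IV*. Princeton University Press.

Branzei, R., D. Dimitrov and S. Tijs (2006). The equal split-off set for cooperative games. *Banach Center Publications* 71, 39–46.

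Chen, H.-L., T. Roughgarden and G. Valiant (2010). Designing network protocols for good equilibria. *SIAM Journal on Computing* 39, 1799–1832.

Demeze-Jouatsa, G. H., R. Pongou and J.-B. Tondji (2021). A free and fair economy: A game of justice and inclusion. arXiv:2107.12870.

Dietzenbacher, B. and E. Yanovskaya (2021). Consistency of the equal split-off set. *International Journal of Game Theory* 50, 1–22.

Dutta, B. (1990). The egalitarian solution and reduced game properties in convex games. *International Journal of Game Theory* 19, 153–169.

Dutta, B. and D. Ray (1989). A concept of egalitarianism under participation constraints. *Econometrica* 57, 615–635.

Farrell, J. and S. Scotchmer (1988). Partnerships. *Quarterly Journal of Economics* 103, 279–297.

Gopalakrishnan, R., J. R. Marden and A. Wierman (2014). Potential games are necessary to ensure pure Nash equilibria in cost sharing games. *Mathematics of Operations Research* 39, 1252–1296.

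Harks, T., M. Hoefer, K. Schewior and A. Skopalik (2013). Routing games with progressive filling. arXiv:1308.3161.

Harks, T., M. Klimm and R. H. Möhring (2009). Strong Nash equilibria in games with the lexicographical improvement property. arXiv:0909.0347.

Holmström, B. (1982). Moral hazard in teams. *Bell Journal of Economics* 13, 324–340.

Juarez, R., K. Nitta and M. Vargas (2020). Profit-sharing and efficient time allocation. *Economic Theory* 70, 817–846.

Klijn, F., M. Slikker, S. Tijs and J. Zarzuelo (2000). The egalitarian solution for convex games: Some characterizations. *Mathematical Social Sciences* 40, 111–121.

Moulin, H. and S. Shenker (1992). Serial cost sharing. *Econometrica* 60, 1009–1037.

Okun, A. M. (1975). *Equality and Efficiency: The Big Tradeoff*. Brookings Institution.

Pycia, M. (2012). Stability and preference alignment in matching and coalition formation. *Econometrica* 80, 323–362.

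Shapley, L. S. (1953). A value for $n$-person games. In *Contributions to the Theory of Games II*. Princeton University Press.

Ui, T. (2000). A Shapley value representation of potential games. *Games and Economic Behavior* 31, 121–135.

## Appendix

**Proof of Proposition 1.**

**Part (a).** Every extension of $B_l$ has average below $\lambda_l$. Otherwise it would be a best extension of $B_{l-1}$ of higher rank. Hence the $\lambda_l$ decrease strictly. Telescoping gives $e(B_l)=v(B_l)$, and in particular Local Efficiency. For $j\in B_l\setminus B_{l-1}$, the maximality of $\lambda_l$ gives
$$v(B_{l-1}+j)-v(B_{l-1})\ \le\ \lambda_l\ \le\ v(B_l)-v(B_l-j). \tag{5}$$
This yields Dummy, and positivity in productive games.

Let $i$ and $j$ be equals and complements, and suppose that $j\in B_l\setminus B_{l-1}$ and $i\notin B_l$. With $T=B_l-j$,
$$\lambda_l>v(T+i+j)-v(T+j)\ge v(T+i)-v(T)=v(T+j)-v(T)\ge\lambda_l,$$
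which is impossible. So $i$ and $j$ are paid equally.

**A test for the split-off vector.** For a vector $q$ and a real number $\theta$, put
$$U_\theta=\{j:q_j>\theta\},\qquad V_\theta=\{j:q_j\ge\theta\},\qquad h_\theta(T)=v(T)-\theta|T| .$$
We claim that $v$ is tie-free with $E(v)=q$ if and only if, for every $\theta$,
$$h_\theta(V_\theta)=h_\theta(U_\theta)\ge h_\theta(T)\ \text{ for all } T\supseteq U_\theta,\ \text{ strictly if } T\not\subseteq V_\theta. \tag{6}$$

Suppose that $v$ is tie-free and $q=E(v)$. For $\theta=\lambda_l$, condition (6) says that $B_l$ is a best extension of $B_{l-1}$, has average $\theta$, and contains all other best extensions. For any other $\theta$, the set $U_\theta=V_\theta$ is one of $B_0,\dots,B_m$, and all its extensions have average below $\theta$. So (6) holds.

Conversely, apply (6) to the distinct values of $q$ in decreasing order. At each such value $\theta$, the procedure moves from $U_\theta$ to $V_\theta$ and pays $\theta$, and $V_\theta$ contains all best extensions. This proves the claim.

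**Part (b).** The best extensions of $B_{l-1}$, together with $B_{l-1}$, are the maximizers of $h_{\lambda_l}$ over supersets of $B_{l-1}$. If $v$ is convex, this function is supermodular, so its maximizers are closed under union. Thus $v$ is tie-free, and the same applies to its restrictions.

Next, $v_x$ is the direct sum of a game on the active agents and a zero game. Let $B\subsetneq T$ and $B\subsetneq T'$ be sets of active agents, with $T\ne T'$. Equality of the two average added products is a nontrivial linear equation in $f$. Outside these finitely many hyperplanes, every restriction of the game on the active agents has a single best extension at each stage. Regularity of $v_x$ then follows from part (c).

Finally, (6) does not involve the numbering of the agents.

**Part (c).** In a direct sum, $h_\theta$ is the sum of the corresponding functions of the two games. The sets $U_\theta$ and $V_\theta$ for $(E(v),E(w))$ are the unions of the corresponding sets. So (6) passes to the direct sum.

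**Part (d).** Let $i\in B_l\setminus B_{l-1}$. The sets $B_1,\dots,B_{l-1}$ exclude $i$, so the first $l-1$ stages are the same in $v_{-i}$ as in $v$. This proves the first assertion. If $k\notin B_{l-1}$, then $E_k(v_{-i})\le\lambda_l=e_i$, which proves the second. Equality would place $k$ in a best extension of $B_{l-1}$ in $v$, and hence in $B_l$, since $v$ is tie-free. This proves the third.

**Part (e).** Convexity gives
$$v(T\cap B_l)-v(T\cap B_{l-1})\le v\big((T\cap B_l)\cup B_{l-1}\big)-v(B_{l-1})\le\lambda_l\,|T\cap(B_l\setminus B_{l-1})| .$$
Summing over $l$ yields $v(T)\le e(T)$. Applied to $v|_S$, this also gives $v(i)\le e'_i$, where $e'=E(v|_S)$.

Fix $\theta$, and put $V=\{j:e_j\ge\theta\}$ and $V'=\{j\in S:e'_j\ge\theta\}$. For $T\subseteq S$,
$$h_\theta(T)\le\sum_{j\in T}(e'_j-\theta)\le\sum_{j\in V'}(e'_j-\theta)=h_\theta(V').$$
By supermodularity, $h_\theta(V\cup V')-h_\theta(V)\ge h_\theta(V')-h_\theta(V\cap V')\ge0$. Condition (6) then forces $V'\subseteq V$. Since $\theta$ is arbitrary, $e'_i\le e_i$ for all $i\in S$.

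**Part (f).** For every $T$,
$$h_\theta(T)\le\sum_{j\in T}(q_j-\theta)\le\sum_{j\in U_\theta}(q_j-\theta).$$
Both inequalities are equalities for $T=U_\theta$ and $T=V_\theta$. The second is strict if $T\not\subseteq V_\theta$. So (6) holds, and $E(v)=q$. ∎
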